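# Exact Emulation of Stochastic Rounding from Partial Sums: A Square-Root Law for Shuffled Inexact Inner Products with $nu^2\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Must an emulator of stochastic rounding (SR) carry out every rounding? We show that it need not, once it can probe the exact partial sums of the inner product being emulated.

We give an emulator whose output has exactly the law of sequential SR accumulation, for every input and significand precision, with unbounded exponent range. Suppose that the $n$ addends come in random order and satisfy an inexactness condition, which excludes dominant outliers and sums that need almost no rounding. The emulator then runs in expected time $\tilde O(\sqrt n+nu)$, where $u$ is the floating-point spacing at $1$. The hidden factor is polynomial in $\log n$, the word length and the inexactness parameter. When $nu^2$ is below a constant, there are inputs of this kind on which every always-exact SR emulator needs $\Omega(\sqrt n)$ probes. On the same inputs, round-to-nearest (RN) needs $\Omega(n)$.

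Under the same input assumptions and $nu^2\le1$, an SR matrix product can be sampled exactly for the cost of one exact product plus $\tilde O(n^{3/4})$ operations per entry. The bounds are asymptotic, and we report no implementation.

## 1 Introduction

Few processors implement stochastic rounding, and those that do fix the formats. Most studies of SR therefore rely on emulation. Chatelain and de Oliveira Castro (2026) used it to show that the better rounding rule in a transformer depends on the site: SR wins in the multilayer perceptron (MLP), and RN wins at the language-model head. Their emulator intercepts every floating-point instruction and runs 8.5 to 32.1 times slower than native code. Their study covers one six-block model and 1020 scored positions, and they identify a GPU port of the emulator as a requirement for larger models.

Simulators that compute an accurate matrix product and round it once are fast, but they miss the errors made inside the reduction. Chatelain and de Oliveira Castro conclude that these errors call for instruction-level emulation. The conclusion is natural, because each rounding depends on the accumulator, which depends on all earlier roundings. We ask whether it is true: *how much of an inner product must an emulator inspect to reproduce its rounded result exactly?*

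The answer depends on the rule. The RN error is a signed sum of residues, and every residue matters. The SR error only has to be drawn from the right law. Inside a binade, that law is close to a Gaussian whose variance can be estimated from a sample. The difficulty is to remove the approximation error entirely, even when the sample is misleading, and to handle the random passages between binades.

Our contributions are as follows.

- We present **jump stochastic rounding (JSR)** and prove that its output law is exact on every input, assuming unbounded exponent range (Theorem 4).
- We prove that, given access to exact partial sums, JSR takes expected time $\tilde O(\sqrt n+nu)$ on randomly ordered inexact addends. For nonnegative addends that are inexact on every long window, it takes $\tilde O(\sqrt n)$ without shuffling, at any precision (Theorem 5).
- For small $nu^2$, we prove **probe lower bounds** of $\Omega(\sqrt n)$ for exact SR and $\Omega(n)$ for RN, on a single input distribution covered by the upper bound (Theorem 9). In this model, step-by-step emulation is optimal up to a constant for RN and quadratically wasteful for SR.
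- For **matrix products** under the random-order and inexactness assumptions, we reduce the overhead over an exact product to $\tilde O(n^{3/4}+n\sqrt u)$ per entry (Corollary 10).

## 2 Background and related work

### 2.1 Stochastic rounding

Fix $t\ge2$, and let $\mathbb F=\{m2^e:m,e\in\mathbb Z,\ |m|<2^t\}$ and $u=2^{1-t}$. On the binade $2^e\le|y|<2^{e+1}$ the spacing is $\mathrm{ulp}(y)=u2^e$. We set $\mathrm{ulp}(0)=0$. The variable $\mathrm{SR}(x)$ has mean $x$ and is supported on the nearest elements of $\mathbb F$ on either side of $x$. Each rounding uses fresh randomness.

Write $H(y)=\max(1,\mathrm{ulp}(y))$. For $y\in\mathbb F$ and $|x|\le1$, the increment $\Delta=\mathrm{SR}(y+x)-y$ satisfies
$$
\mathbb E\Delta=x,\qquad |\Delta|\le3H(y),\qquad \tfrac12H(y)x^2\le\mathbb E\Delta^2\le3H(y). \tag{1}
$$
Indeed, $\mathrm{ulp}(y+x)\le2H(y)$, and $\Delta$ is zero or has the sign of $x$, so $\mathbb E|\Delta|=|x|$. The lower bound is Jensen's inequality when $H(y)=1$. Otherwise it holds because every nonzero $|\Delta|$ is at least $H(y)/2$.

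Error bounds of order $\sqrt n\,u$ for SR inner products are due to Connolly et al. (2021) and El Arar et al. (2023). They are informative when $nu^2\lesssim1$, the range in which our cost is $\tilde O(\sqrt n)$. Sao et al. (2026) give exact second-moment recurrences for reduction trees. These results describe the error but do not sample it.

### 2.2 Emulation and exact sampling

The emulators of Denis et al. (2016), Fasi and Mikaitis (2021), and Chatelain and de Oliveira Castro (2026) perform one emulated rounding per operation. QPyTorch (Zhang et al., 2019) rounds tensors and leaves the accumulation uninstrumented. El Arar et al. (2026) survey recent software. We know of no earlier sublinear bound for exact SR emulation that covers addends larger than the accumulator's spacing.

We use several established sampling ideas. An approximate sampler can be made exact by a slow correction that is rarely run (Göbel et al., 2024, following Jerrum et al., 1986). Devroye (1988) used local limit theorems to generate sums of identically distributed variables with a known law. Exact sampling from coins of unknown bias is the subject of Bernoulli factories (Keane and O'Brien, 1994). We also use thinning (Lewis and Shedler, 1979), and we size jumps by the distance to a boundary, as in the walk on spheres (Muller, 1956).

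Here the target law depends on data that the sampler mostly does not read. The main new steps are a domination bound valid for all such data (Lemma 3) and a bound on the time the accumulator spends near binade boundaries (Lemma 8).

### 2.3 The computation under study

An input consists of a bias $s_0\in\mathbb F$ and addends $x_1,\dots,x_n\in[-1,1]$, which are the exact products in an inner product. Any known bound on the addends reduces to this one by scaling with a power of two. The exact and computed partial sums are
$$
s_k=s_0+x_1+\dots+x_k,\qquad y_0=s_0,\qquad y_k=\mathrm{SR}(y_{k-1}+x_k). \tag{2}
$$
All inputs are multiples of $2^{-w}$, and $|s_0|\le2^w$, for a word length $w\ge t$.

A *probe* returns one $s_k$, so two probes return an addend. An emulator is *exact* if its output has the law of $y_n$ on every input. Time is measured on a word RAM with fair coins, with floats stored as significand–exponent pairs. Section 5 accounts for the cost of answering probes.

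Let $\{\xi\}=\xi-\lfloor\xi\rfloor$, $v(\xi)=\{\xi\}(1-\{\xi\})$, and $\ell=\lceil\log_2n\rceil^2$. A *window* is a set of consecutive indices.

**Definition 1.** Let $\kappa$ be a positive integer. The addends are *$\kappa$-inexact* if $\sum_kv(x_k/h)\ge n/\kappa$ for every power of two $h\in[u,1]$. They are *locally $\kappa$-inexact* if $\sum_{k\in J}v(x_k/h)\ge|J|/(2\kappa)$ for every such $h$ and every window $J$ with $|J|\ge\kappa^2\ell$.

Inexactness does not depend on the order, and it is generic unless outliers dominate. To see this, suppose $\sum|x_k|\ge an$, and multiply the addends by a uniform $\lambda\in[1/2,1]$. At least $an/2$ addends have $|x_k|\ge a/2$. For each of them, $\lambda x_k/h$ is within $\gamma$ of an integer with probability at most $10\gamma/a$. Take $\gamma=a\alpha/(20t)$, and apply Markov's inequality for each of the $t$ values of $h$. With probability at least $1-\alpha$, the scaled addends are $\lceil160t/(a^2\alpha)\rceil$-inexact.

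**Conventions.** The notation $\tilde O$ hides a fixed polynomial in $\kappa$, $w$ and $\log n$. The letters $c,C$ denote positive absolute constants. We assume that $n$ is large and $\kappa,w\le n$, since otherwise step-by-step simulation meets our upper bounds. A quantity is *negligible* if it is at most $n^Ce^{-c\ell}$.

We use three standard tail bounds.

- A martingale started at zero, with increments bounded by $a$ and total conditional variance at most $\sigma^2$, leaves $[-r,r]$ with probability at most $2e^{-r^2/(2\sigma^2+2ar)}$ (Freedman, 1975).
- A sum of $m$ draws, with or without replacement, from numbers in $[-1,1]$ deviates from its mean by $r$ with probability at most $2e^{-r^2/(2m)}$ (Hoeffding, 1963).
- A binomial $N$ of mean $\nu$ satisfies $\mathbb P(N\ge r)\le2^{-r}$ for $r\ge6\nu$, and $\mathbb P(|N-\nu|>a\nu)\le2e^{-a^2\nu/3}$ for $0<a<1$ (Mitzenmacher and Upfal, 2005).

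## 3 Jump stochastic rounding (JSR)

Let $D(y)$ be the distance from $y$ to the set of *boundaries* $\{0\}\cup\{\pm2^e:e\ge0\}$. Near a boundary, JSR follows (2) directly. Far from one, it crosses a whole block of addends at once.

**Elementary moves.** From state $y$, mark each subsequent index independently with probability $p=\min(1,2/H(y))$, and advance to the first marked index. If $p=1$, perform that rounding.

If $p<1$, let $x$ be the marked addend, and let $g\ge H(y)/2$ be the gap from $y$ to the next float in the direction of $x$. Move to that float with probability $|x|/(pg)$.

This simulates (2) exactly. The move ends without a rounding if it first reaches the end of the range being simulated. It costs $\tilde O(1)$ in expectation, because a geometric variable truncated at $n$ can be drawn exactly in that time (Bringmann and Friedrich, 2013).

**Blocks.** Consider $b$ addends following index $k$, and a power of two $h\ge u$. Put $H=\max(1,h)$, $\xi_j=x_{k+j}/h$, $\theta_j=\{\xi_j\}$ and $v_j=v(\xi_j)\le1/H$. With independent $B_j\sim\mathrm{Bernoulli}(\theta_j)$, define
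$$
Z_j=\sum_{i\le j}(\lfloor\xi_i\rfloor+B_i),\qquad E_j=\sum_{i\le j}(B_i-\theta_i).
$$
The first three cumulants of $Z_b$ are
$$
S=\sum_j\xi_j,\qquad V=\sum_jv_j,\qquad K=\sum_jv_j(1-2\theta_j).
$$
Two probes give $S$, while $V$ and $K$ are unknown. Set
$$
\Lambda=\lceil b/H\rceil\ge V,\qquad R=\ell\sqrt\Lambda,\qquad \mathcal C=\{z\in\mathbb Z:|z-S|\le R/10\}.
$$
Let $\tau$ be the first $j$ with $|E_j|>R$, or $b$ if there is none. Write $\Pi(z)=\mathbb P(\tau=b,\ Z_b=z)$.

The block is *long* if $\Lambda\ge(\kappa\ell)^4\sqrt b$. A long block has $b\ge\Lambda\ge(\kappa\ell)^8$ and $h\le n$.

**Support test.** For a long block, read the first $b_0=\lceil(\kappa\ell)^2\sqrt b\rceil$ addends and compute $\alpha_\pm=\sum_{j\le b_0}\{\pm\xi_j\}$. If $h\ge2$, replace $\alpha_\pm$ by $\max(\alpha_\pm,\pm S)$. The test passes if both values are at least $R$.

In either case $\alpha_\pm\le\sum_{j\le b}\{\pm\xi_j\}$, because $\{\xi\}\ge\xi$ for $|\xi|\le1/2$. The support of $Z_b$ consists of the integers from $S-\sum\{\xi_j\}$ to $S+\sum\{-\xi_j\}$. Passing therefore certifies that every point of $\mathcal C$ is a possible value of $Z_b$.

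> **Algorithm 1: JSR.** Start from $(k,y)=(0,s_0)$. Repeat the following while $k<n$, then return $y$.
>
> 1. Let $h=\mathrm{ulp}(y)$, $H=H(y)$ and $D=D(y)$. If $D<8\ell H$, make one elementary move and begin the next iteration.
> 2. Let $d=\lfloor D/4\rfloor$ and $b_{\max}=\min(n-k,\lfloor D^2/(16\ell^2H)\rfloor)$. Let $b$ be the first of $d,2d,\dots$ below $b_{\max}$ with $|s_{k+b}-s_k|>D/4$. If there is none, let $b=b_{\max}$.
> 3. If this block is long and passes the support test, draw $(\tau,Z_\tau)$ by Algorithm 2 and set $(k,y)\leftarrow(k+\tau,\ y+hZ_\tau)$.
> 4. Otherwise advance to index $k+b$ by elementary moves.

Let $\varphi_V$ be the centered Gaussian density of variance $V$, and let $\psi_{V,K}=\varphi_V-K\varphi_V'''/6$. Set
$$
N_0=\lceil w\ell^5\sqrt b\rceil,\qquad m=16\kappa N_0,\qquad \eta=\frac{\kappa^2\ell}{\sqrt{\Lambda b}}.
$$

> **Algorithm 2: one jump.** A stage runs only if the earlier stages have not returned.
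>
> 1. *Sample.* Draw $m$ independent uniform indices $j$. For each, toss a coin of bias $bv_j/\Lambda$. Let $N$ count the successes, and put $\hat V=\Lambda N/m$. With one more uniform index $j$, draw $\hat K\in\{\pm\Lambda\}$ with conditional mean $bv_j(1-2\theta_j)$. Return $(b,z)$ with probability $L(z)$, where $L$ is the table defined below.
> 2. *Correct.* Read the whole block. Write $\bar L=\mathbb EL$ and $\delta=1-\sum_z\bar L(z)$. Compute rationals $0\le r(z)\le\Pi(z)-\bar L(z)$ for $z\in\mathcal C$, and $\delta'>\delta$, approximating $\Pi(z)-\bar L(z)$ and $\delta$ with negligible error. Return $(b,z)$ with probability $r(z)/\delta'$.
> 3. *Finish.* Compute the law of $(\tau,Z_\tau)$ exactly. Subtract $\bar L(z)+\delta r(z)/\delta'$ at each $(b,z)$ with $z\in\mathcal C$, and sample from the normalized remainder.

The table $L$ is zero outside $\mathcal C$, and identically zero if $N<N_0$. Otherwise, evaluate
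$$
L^*(z)=\bigl(\psi_{\hat V,\hat K}(z-S)-\eta\bigr)_+,\qquad z\in\mathcal C,
$$
scale the values down if their sum exceeds one, and round them down to $O(\log n)$ bits. We fix any deterministic way of doing this for which
$$
0\le L\le L^*,\qquad \min\Bigl(1,\sum L^*\Bigr)-\frac1n\le\sum L\le1.
$$

### 3.1 Exactness of the emulator

Stages 2 and 3 can add probability to an outcome but cannot remove it. Exactness therefore requires $\bar L\le\Pi$ on every input, including inputs on which the sample can be very misleading. The following estimates are proved in Appendix A.

**Lemma 2 (Local estimates).**

(a) *The probability that $\max_j|E_j|>R/10$ is negligible. This holds for any Bernoulli parameters of total variance at most $3\Lambda$.*

(b) *For any Bernoulli parameters with $V\ge1$ and any integer $z$, we have $|\mathbb P(Z_b=z)-\psi_{V,K}(z-S)|\le CV^{-3/2}$.*

(c) *If the block is long and passes the support test, then $\Pi(z)\ge\epsilon:=e^{-w\ell^2\sqrt b}$ for all $z\in\mathcal C$.*

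**Lemma 3 (Domination).** *For every long block that passes the support test, $\bar L(z)\le\Pi(z)$ for all $z$.*

*Proof.* Fix $z\in\mathcal C$ and put $\zeta=z-S$. The count $N$ is binomial with mean $\nu=mV/\Lambda$. If $\nu\le N_0/6$, then
$$
\bar L(z)\le\mathbb P(N\ge N_0)\le2^{-N_0}\le\epsilon\le\Pi(z).
$$

Assume now that $\nu>N_0/6$, so $V\ge\Lambda/(96\kappa)$. The event $\mathcal G=\{|\hat V-V|\le V/\ell\}$ fails with probability at most $2e^{-\nu/(3\ell^2)}\le\epsilon$. If $\psi_{\hat V,\hat K}(\zeta)\le\eta$ throughout $\mathcal G$, then again $\bar L(z)\le\epsilon\le\Pi(z)$.

Otherwise $\psi_{\hat V,\hat K}(\zeta)>\eta\ge1/n$ for some outcome in $\mathcal G$. With $a=\zeta/\sqrt{\hat V}$, we have
$$
\psi_{\hat V,\hat K}(\zeta)=\varphi_{\hat V}(\zeta)\Bigl[1+\frac{\hat K}{6\hat V^{3/2}}(a^3-3a)\Bigr],
\qquad
\frac{|\hat K|}{\hat V^{3/2}}\le\frac{C\kappa^{3/2}}{\sqrt\Lambda}\le\frac C{\ell^4}
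$$
on $\mathcal G$. That outcome thus forces $\zeta^2\le CV\log n$. It follows that, uniformly on $\mathcal G$, the bracket is $1+o(1)$ and
$$
\varphi_{\hat V}(\zeta)/\varphi_V(\zeta)=1+O(\log n/\ell)=1+o(1).
$$
Hence $\psi_{\hat V,\hat K}(\zeta)\ge\eta/2$ on all of $\mathcal G$, and so $L(z)\le\psi_{\hat V,\hat K}(\zeta)-\eta/2$ there.

The variable $\hat K$ is independent of $N$ and has mean $K$. Since $\psi$ is affine in that parameter, we may replace $\hat K$ by $K$ in expectations. Also $\mathbb E\hat V=V$ and $\operatorname{Var}\hat V\le V^2/\nu$. Because $|K|\le V$, the $i$th derivative of $\psi$ in the variance is $O(V^{-i-1/2})$ on the relevant range, for $i\le2$. Taylor expansion gives
$$
\mathbb E\bigl[\psi_{\hat V,\hat K}(\zeta)\mathbf 1_{\mathcal G}\bigr]\le\psi_{V,K}(\zeta)+C\bigl(V^{-1/2}\nu^{-1}+n\epsilon\bigr).
$$
By Lemma 2(a,b),
$$
\bar L(z)\le\Pi(z)+C\bigl(V^{-3/2}+V^{-1/2}\nu^{-1}+n\epsilon\bigr)-\eta/4.
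$$
Since $V\ge\Lambda/(96\kappa)$ and $\Lambda,\nu\ge\sqrt b$, each term in parentheses is $O(\eta/\ell)$. The claim follows for large $n$. ∎

**Theorem 4 (Exact emulation).** *In the model of Section 2.3, for every input, precision and value of $\kappa$, JSR returns a sample with exactly the law of $y_n$. Its expected time is at most $\tilde O(n)$.*

*Proof.* **One jump.** By Lemma 3 the numbers $r(z)$ exist, and $\sum r\le\delta<\delta'$. The first two stages return $(b,z)$ with total probability $\bar L(z)+\delta r(z)/\delta'\le\Pi(z)$. The remainder in stage 3 is therefore nonnegative, and its mass is the probability of reaching that stage. So Algorithm 2 samples $(\tau,Z_\tau)$ exactly.

Stage 1 costs $\tilde O(\sqrt b)$. In stage 2, we expand $\prod_j(1-\theta_j+\theta_jX)$ by a balanced tree of fast polynomial multiplications, keeping $O(\ell)$ bits per coefficient. By Lemma 2(a), this gives $\Pi$ with negligible error. We obtain $\bar L$ by averaging the $2(m+1)$ possible tables, each with $O(R)$ entries. Both computations cost $\tilde O(b)$.

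Stage 3 takes time polynomial in $n$, using rational arithmetic and dynamic programming over $(j,Z_j)$. It is reached with probability at most $\delta'-\sum r$. This is negligible, since $1-\Pi(\mathcal C)$ is negligible by Lemma 2(a). A jump thus has expected cost
$$
\tilde O(\sqrt b+\delta b). \tag{3}
$$

**The whole run.** In step 2, the probe spacing and $|x_i|\le1$ give $|s_{k+j}-s_k|\le D/2$ for all $j\le b$. Moreover $Rh\le D/4+\ell H\le3D/8$. For $j\le\tau$, induction shows that the value to be rounded is
$$
y+(s_{k+j}-s_k)+hE_{j-1},
$$
which lies within $7D/8$ of $y$. It is therefore in the binade of $y$, whose floats are the multiples of $h$. Hence $y_{k+j}=y+hZ_j$ up to time $\tau$.

Each iteration thus samples the chain (2) at a stopping time, and the strong Markov property gives exactness. A block costs $\tilde O(b)$ in expectation and advances $b$ indices with probability at least $1/2$. This gives the time bound. ∎

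## 4 Theoretical cost analysis of SR versus RN

**Theorem 5 (Square-root emulation).** *In the model of Section 2.3, the following hold for every bias and every precision.*

(a) *If the addends are a fixed $\kappa$-inexact collection in uniformly random order, JSR takes expected time $\tilde O(\sqrt n+nu)$.*

(b) *If the addends are nonnegative and locally $\kappa$-inexact in their given order, JSR takes expected time $\tilde O(\sqrt n)$.*

In (a), only the running time is averaged over orders. The output law is exact for each order separately.

### 4.1 Cost of one block

Let $\mu=(s_n-s_0)/n$. An order is *regular* if it is locally $\kappa$-inexact and
$$
|s_k-s_j-\mu(k-j)|\le\ell\sqrt{k-j}\qquad(0\le j<k\le n). \tag{4}
$$
By Hoeffding's inequality, a random order of $\kappa$-inexact addends is regular except with negligible probability.

Local inexactness implies, for windows with $|J|\ge\kappa^2\ell$ and all powers of two $h\ge u$,
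$$
\sum_J|x_k|\ge\frac{|J|}{2\kappa},\qquad \sum_Jx_k^2\ge\frac{|J|}{4\kappa^2},\qquad \sum_Jv(x_k/h)\ge\frac{|J|}{4\kappa\max(1,h)}. \tag{5}
$$
These follow from $v(x)\le|x|$, the Cauchy–Schwarz inequality, and $v(x/h)\ge|x|/(2h)$ for $h\ge2$.

**Lemma 6.** *Suppose that the order is regular, or that the hypothesis of Theorem 5(b) holds. Then a block of length $b$ has expected cost $\tilde O(\sqrt b)$.*

*Proof.* Step 2 makes $O(1+b/d)=O(\sqrt b)$ probes. If the block is not long, the accumulator stays in its binade except with negligible probability. The expected number of elementary moves is then $O(\Lambda)=\tilde O(\sqrt b)$.

Suppose the block is long. We first check that the support test passes. If $h\le1$, then $\alpha_\pm\ge\sum_{j\le b_0}v_j\ge b_0/(2\kappa)\ge R$.

If $h\ge2$ and the order is regular, suppose $\sum_{j\le b_0}\{\xi_j\}<R$. Then fewer than $2R$ of these addends are negative. By (5), the first $b_0$ addends sum to at least $b_0/(2\kappa)-4R\ge b_0/(4\kappa)$. Applying (4) twice gives $\mu\ge1/(5\kappa)$ and $hS\ge b/(6\kappa)$. Thus $S\ge\Lambda/(12\kappa)\ge R$. So $\alpha_+\ge R$ in all cases, and symmetrically $\alpha_-\ge R$.

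If $h\ge2$ and the addends are nonnegative, (5) gives $S\ge\Lambda/(4\kappa)\ge R$. At least $b_0/(2\kappa)$ of the addends read are positive, so $\alpha_-\ge R$ as well.

It remains to bound $\delta$. By (5), $V\ge\Lambda/(8\kappa)$, so $\mathbb EN\ge2N_0$. Except with negligible probability, $N\ge N_0$, and then $\Lambda/(16\kappa)\le\hat V\le\Lambda$. The midpoint rule gives
$$
\sum_{z\in\mathbb Z}\psi_{\hat V,\hat K}(z-S)=1+O\Bigl(\int|\psi_{\hat V,\hat K}''|\Bigr)=1+O(1/\hat V).
$$
The terms outside $\mathcal C$ have negligible total. Therefore
$$
\delta=O(R\eta+\kappa/\Lambda+1/n)=O(\kappa^2\ell^2/\sqrt b),
$$
and (3) finishes the proof. ∎

### 4.2 Time spent near binade boundaries

In this subsection we assume $u\le1/\ell$ and write
$$
G(H)=2\ell\bigl(\sqrt{nH}+nu\bigr).
$$

**Lemma 7.** *For a regular order, except with negligible probability, all $j<k$ with $H(y_j)\le n$ satisfy*
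$$
|y_k-y_j-\mu(k-j)|\le\tfrac12|\mu|(k-j)+G(H(y_j)). \tag{6}
$$

*Proof.* Fix $j,k$ and condition on $y_j=y$. Put $H=H(y)$ and $r=(|\mu|(k-j)+G(H))/2$. Stop the martingale $y_i-y-(s_i-s_j)$, for $j\le i\le k$, when it leaves $[-r,r]$.

Before that time, (4) gives $|y_i-y|\le3r$, so $H(y_i)\le H':=3H+3ur$. By (1), the increments are at most $4H'$ and the total conditional variance is at most $3nH'$.

We have $r\ge\ell\max(\sqrt{nH},nu)$, $H\le n$ and $u\le1/\ell$. Hence $r\ge c\ell H'$ and $r^2\ge c\ell nH'$, and the exit probability is negligible by Freedman's inequality. Without an exit, the left side of (6) is at most $r+\ell\sqrt n\le r+G(H)/2$. A union bound over $j,k$ completes the proof. ∎

Group the states with $H(y)\le n$ into *zones* according to three values: a nearest boundary $\beta$, the value $H=H(y)$, and the least power of two $\rho\ge\max(D(y),H)$. These states have $|y|\le2n/u$, so there are $\tilde O(1)$ zones, at any precision.

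**Lemma 8 (Occupation bound).** *Let $\kappa$-inexact addends be in uniformly random order. Let $\mathcal Z$ be a zone with $\rho\le16G$, where $G=G(H)$, and let $T=\#\{k<n:y_k\in\mathcal Z\}$. Then*
$$
|\mu|\,\mathbb ET\le CG,\qquad \mathbb ET\le C\kappa^2\rho G/H.
$$

*Proof.* Let $\sigma$ be the first visit to $\mathcal Z$, or $n$ if there is none. Let $\sigma'$ be the first index $k\ge\sigma$ at which $k=n$, or $|\mu|(k-\sigma)\ge70G$, or $|y_k-y_\sigma|>110G$. By (1) and $H\le G$, we always have
$$
|\mu|(\sigma'-\sigma)\le71G,\qquad |y_{\sigma'}-y_\sigma|\le CG.
$$

When (6) holds, the third stopping condition is not triggered. Every visit $k$ then satisfies $|\mu|(k-\sigma)\le2(2\rho+G)\le66G$. So all visits counted by $T$ lie in $[\sigma,\sigma')$, except with negligible probability. This proves the first bound.

For the second, use the filtration $\mathcal F_k$ generated by the first $k$ addends and roundings. Given $\mathcal F_k$, the next addend is uniform among those remaining. Let $\mu_k$ and $q_k$ be their mean and mean square.

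Let $f$ be the convex $C^1$ function that equals $(y-\beta)^2/2$ on $|y-\beta|\le4\rho$ and is affine on either side. Then $|f'|\le4\rho$. A step from $\mathcal Z$ has size at most $3\rho$, so it stays in the quadratic region. Convexity and (1) give
$$
\mathbb E[f(y_{k+1})-f(y_k)\mid\mathcal F_k]\ge-4\rho|\mu_k|+\tfrac14Hq_k\mathbf 1\{y_k\in\mathcal Z\}.
$$
Sum over $\sigma\le k<\sigma'$ and take expectations. The left side is at most $C\rho G$.

On a regular order, $|\mu_k|\le|\mu|+\ell/\sqrt{n-k}$, so these terms sum to at most $CG$. Also $q_k\ge1/(4\kappa^2)$ by (5), apart from the last $\kappa^2\ell$ indices. Irregular orders contribute a negligible amount. Since $\rho G/H\ge\ell$, the second bound follows. ∎

### 4.3 Total cost

*Proof of Theorem 5.* Realize the states visited by JSR on a full trajectory of (2), as in Theorem 4. Charge each iteration its expected time, conditional on the order and its starting state.

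The total charge is always polynomial in $n$, so negligible events can be discarded. In particular, we may assume that $\max_j|E_j|\le R$ in every block. At most one block is then *final*, meaning $b=n-k$, and it costs $\tilde O(\sqrt n)$ under the hypotheses of Lemma 6.

A block that starts with $H>n$ is final. An index reached in step 1 is marked with conditional probability at most $2/H$. Apart from the last move, we may therefore charge step 1 at a rate of $\tilde O(1/H)$ per index. States with $H>n$ contribute $\tilde O(1)$ in this way.

**Part (a).** If $u>1/\ell$, Theorem 4 suffices. Otherwise we may assume that the order is regular and that (6) holds. Define
$$
\Phi(y)=\frac{\sqrt{H(y)}}{D(y)+H(y)}+\frac{|\mu|}{\sqrt{H(y)}}.
$$
By Lemma 8, a zone with $\rho\le16G$ contributes at most
$$
\Bigl(\frac{2\sqrt H}\rho+\frac{|\mu|}{\sqrt H}\Bigr)\mathbb ET\le\frac{C\kappa^2G}{\sqrt H}=\tilde O(\sqrt n+nu) \tag{7}
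$$
to $\mathbb E\sum_{k<n}\Phi(y_k)$. Three kinds of iteration remain.

*Step 1.* Here $D<8\ell H\le4G$ and $1/H\le9\ell\,\Phi(y)$, so (7) covers the charge.

*Nonfinal blocks with $D\le4G$.* If $b=\lfloor D^2/(16\ell^2H)\rfloor$ or $\ell\sqrt b>D/8$, then $b^{-1/2}\le8\ell\sqrt H/D$. Otherwise a probe ended the block, and (4) gives $b|\mu|>D/8$. In that case
$$
b^{-1/2}\le\sqrt{8|\mu|/D}\le2\bigl(\sqrt H/D+|\mu|/\sqrt H\bigr).
$$
In both cases $\sqrt b\le C\ell b\,\Phi(y)$. Throughout the block, $H$ is unchanged and the distance to a boundary is at most $2D$. Its states therefore have $\Phi\ge\Phi(y)/2$ and lie in zones with $\rho\le16G$. By Lemma 6, (7) again covers the charge.

*Nonfinal blocks with $D>4G$.* Now $D^2/(16\ell^2H)\ge n$, so a probe ended the block. By (4), $b|\mu|\ge D/8\ge\rho/16$. By (6), all visits to the starting zone lie within a time span of $5\rho/|\mu|$. Hence at most $81$ such blocks start in each zone, and each costs $\tilde O(\sqrt n)$.

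Summing over the $\tilde O(1)$ zones proves (a).

**Part (b).** The trajectory is nondecreasing. For a given zone, the indices $k<n$ with $|y_k-\beta|\le\rho$ therefore form a window, of length $T'$, say. By (1), the accumulator increases by at most $C\rho$ over these steps. Its expected increase equals the expected sum of the corresponding addends. By (5),
$$
\mathbb ET'\le C\kappa\rho+\kappa^2\ell.
$$

A nonfinal block starting in the zone has $b\ge D/(4\ell)\ge\rho/(8\ell)$. There are thus $\tilde O(1)$ such blocks in expectation, each costing $\tilde O(\sqrt n)$. Step 1 occurs in the zone only if $\rho\le16\ell H$, and then costs $\tilde O(\mathbb ET'/H)=\tilde O(1)$. Summing over zones proves (b). ∎

**Separately rounded products.** Theorems 4 and 5 also hold for $y_k=\mathrm{SR}(y_{k-1}+\mathrm{SR}(x_k))$, provided elementary moves round the addend first. The bounds (1) are unchanged. Inside a block, $\mathrm{SR}(x_k)$ stays in the same cell of $h\mathbb Z$ as $x_k$ and has the same mean, so the law of $(Z_j)$ is unchanged too.

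### 4.4 Lower bounds

Let $s_0=3\cdot2^{t-2}$ and $w=t+2$. Under the distribution $\mathcal D$, the addends are independent and uniform on the odd multiples of $2^{-w}$ in $(-1,1)$.

For a power of two $h\in[u,1]$, the variable $\{x_k/h\}$ is uniform on the midpoints of equal subintervals of $[0,1]$. Concavity gives $\mathbb Ev(x_k/h)\ge1/6$. The addends are therefore $7$-inexact except with probability $2te^{-cn}$. They are also exchangeable, so JSR takes expected time $\tilde O(\sqrt n)$ under $\mathcal D$ when $nu^2\le1$.

**Theorem 9 (Probe lower bounds).** *There are constants $c_0,c,C>0$ such that the following hold when $n$ is large and $nu^2\le c_0$.*

(a) *Every exact SR emulator makes at least $c\sqrt n$ probes in expectation under $\mathcal D$.*

(b) *Under $\mathcal D$, a randomized algorithm with at most $n/24$ probes returns a value within $r$ of the RN result with probability at most $C\bigl((r+1)/\sqrt n+nu^2\bigr)$, for every $r\ge0$.*

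(c) *Every exact SR emulator makes at least $\lfloor n/2\rfloor/2$ probes in expectation when all addends are zero.*

The RN error under $\mathcal D$ is typically of order $\sqrt n$. Thus (b) rules out even predicting that error to small relative accuracy. Part (c) shows that Theorem 5 needs some inexactness assumption.

*Proof.* The floats within $1/(2u)$ of $s_0$ are exactly the integers in that range. Consider the exact partial sums, and the SR and RN partial sums on the integer grid. All three are centered random walks started at $s_0$, with steps at most one. By Kolmogorov's maximal inequality, they stay within $1/(4u)$ of $s_0$ except with probability $O(nu^2)$.

(a) Consider a run with $q$ probes, where $q+1\le1/(4u)$, on an input with $\max|s_k-s_0|\le1/(4u)$. The probes split the addends into at most $q+1$ windows. Replace each window by addends of one sign with the same sum, all in $\{0,\pm1\}$ except at most one.

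The same run has positive probability on the new input, so its output is a possible SR result for that input. There, SR stays on the integer grid and errs only at the noninteger addends, each time by less than one. The output is therefore within $q+1$ of $s_n$.

Under $\mathcal D$, however, $\sum v(x_k)\ge n/7$ with probability $1-o(1)$. Lemma 2(b) then shows that the integer-grid SR error is at most $\sqrt n/10$ with probability below $1/4$. For small $c_0$, it follows that $q+1\ge\sqrt n/10$ with probability at least $1/2$.

(b) Reveal $s_n$ and all even-indexed partial sums for free. Call a pair $(x_{2i-1},x_{2i})$ *open* if its sum lies in $[1/4,3/4]$. Each pair is open with probability $3/16+o(1)$. So at least $n/12$ pairs are open, except with probability $e^{-cn}$.

The two nearest-integer roundings in an open pair sum to $0$ or $1$. They sum to $0$ when $x_{2i-1}\in(1/4,1/2)$, and to $1$ when $x_{2i-1}\in(1/2,3/4)$. Given the pair's sum, each of these events has probability at least $1/8$.

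A probe reveals at most one pair. Conditional on the algorithm's coins and everything it has seen, the unprobed pairs remain independent. At least $n/24$ of them are open, and their contribution is a Bernoulli sum of variance $\Omega(n)$. By Lemma 2(b), the integer-grid RN result takes any given value with conditional probability $O(n^{-1/2})$. Sum over the at most $2r+1$ relevant values, and add the probability of leaving the binade.

(c) On the zero input, the output is always $s_0$. Replace the $i$th pair by $(1/2,-1/2)$. This changes only $s_{2i-1}$, and the SR result now equals $s_0$ with probability $1/2$. Runs that do not probe $s_{2i-1}$ behave identically on both inputs, so their total probability is at most $1/2$. Summing over $i$ gives the bound. ∎

## 5 Matrix products

Consider the product of a $p\times n$ matrix $A$ and an $n\times q$ matrix $W$. Their entries are multiples of $2^{-\lfloor w/2\rfloor}$ in $[-1,1]$. Each output is accumulated as in (2), from its own bias and with independent roundings.

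**Corollary 10.** *There is an algorithm that samples the exact joint law of this SR product for all $A$ and $W$. Suppose that every inner product is $\kappa$-inexact and that the inner index is in one common uniformly random order. Then its expected cost is that of one classical exact product $AW$, plus $\tilde O(n^{3/4}+n\sqrt u)$ per entry.*

*If also $p=q=n$, $nu^2\le1$ and $\kappa,w=n^{o(1)}$, the total expected time can be made $O(n^{11/4+\varepsilon})$ for every $\varepsilon>0$.*

*Proof.* Put $\Gamma=\sqrt n+nu$ and $g=\lceil\sqrt{n/\Gamma}\rceil$. Compute $AW$ exactly in panels of $g$ inner indices, saving the running sums after each panel. A probe can then be answered with at most $g$ multiply-adds.

Run JSR independently for each entry. Theorem 4 gives the joint law. By Theorem 5(a) and linearity of expectation, the extra cost per entry is $\tilde O(n/g+g\Gamma)=\tilde O(\sqrt{n\Gamma})$.

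For the last claim, $g=\Theta(n^{1/4})$. Coppersmith (1997) showed that an $n\times n^\alpha$ matrix can be multiplied by an $n^\alpha\times n$ matrix in $O(n^{2+\varepsilon})$ arithmetic operations for $\alpha\le0.294$. Apply this to the $O(n^{3/4})$ panels. The recursion uses a fixed rational bilinear algorithm, so operands have $O(w+\log n)$ bits. ∎

Exactness holds for every input, so JSR can replace every sequentially accumulated SR product in a transformer without changing the law of the logits.

The random-order assumption is natural at the MLP down-projection, the site where Chatelain and de Oliveira Castro found SR most useful. Permuting the hidden units preserves the network's function. If initialization and training are symmetric under these permutations, the stored order is already uniform given the unordered units.

### 5.1 Limitations

The factors hidden in $\tilde O$ are large, and the proofs give no speedup at $n=3072$. We have not implemented JSR or measured $\kappa$ on trained networks, where activation outliers may make it large.

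The model is ideal SR with sequential accumulation and no overflow or underflow. JSR reproduces the law of the result, not the bits generated by a given hardware seed. Theorem 9 concerns probes of partial sums and does not bound algorithms with other precomputed information. Its parts (a) and (c) rely on exactness for all inputs.

## 6 Discussion and conclusion

SR and RN can share one instruction-level kernel, but their emulation problems differ once exact partial sums are available. On the inputs of Section 4.4, with small $nu^2$ and polylogarithmic word length, RN needs $\Theta(n)$ probes and exact SR needs $\tilde\Theta(\sqrt n)$. The randomness of SR smooths away the dependence on most individual addends, and rare corrections restore what remains.

Three questions are left open. The first is whether the random order can be dropped for locally inexact addends of both signs. The second is whether the term $nu$ is needed at very low precision. The third is whether a jump with small constants, perhaps at a controlled loss of exactness, is faster in practice at the reduction lengths of current models.

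## Appendix A. Proof of the local estimates

*Proof of Lemma 2.* (a) Freedman's inequality bounds the probability by
$$
2\exp\Bigl(-\frac{R^2/100}{6\Lambda+R/5}\Bigr)\le2e^{-c\ell}.
$$

(b) This is a classical local Edgeworth expansion (see Petrov, 1975). We include the argument to show that the constant is uniform.

Let $\chi_j(\omega)=\mathbb Ee^{i\omega(B_j-\theta_j)}$ and $\chi=\prod_j\chi_j$. Since $|\chi_j|^2=1-4v_j\sin^2(\omega/2)$, we have $|\chi(\omega)|\le e^{-2V\omega^2/\pi^2}$ on $[-\pi,\pi]$. The fourth central moment of $B_j$ is at most $v_j$. Thus, for $|\omega|$ below a small absolute constant,
$$
\log\chi(\omega)=-V\omega^2/2-iK\omega^3/6+O(V\omega^4).
$$
As $|K|\le V$, on that range
$$
\bigl|\chi(\omega)-e^{-V\omega^2/2}(1-iK\omega^3/6)\bigr|\le C(V\omega^4+V^2\omega^6)e^{-V\omega^2/4}.
$$
The subtracted function is the Fourier transform of $\psi_{V,K}$, and the right side integrates to $O(V^{-3/2})$. The remaining frequencies contribute $O(e^{-cV})$ to both inversion integrals. This proves (b).

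(c) There are two cases.

*Case $V\ge R/5$.* Tilt the law by $e^{\lambda E_b}$, with $|\lambda|\le1$. The $B_j$ remain independent, and their variances change by factors between $e^{-|\lambda|}$ and $e^{|\lambda|}$. The derivative of the tilted mean is the tilted variance. So the mean moves by at least $(1-e^{-1})V\ge R/10$ in each direction, and we can choose $\lambda$ with $\mathbb E_\lambda Z_b=z$.

The tilted variance lies between $\ell/15$ and $3\Lambda$. By (b), $\mathbb P_\lambda(Z_b=z)\ge c/\sqrt n$. The means $\mathbb E_\lambda E_j$ run monotonically from $0$ to $z-S$, so by (a), $\mathbb P_\lambda(\tau<b)$ is negligible.

On $\{Z_b=z\}$, Jensen's inequality gives
$$
\frac{d\mathbb P}{d\mathbb P_\lambda}=e^{-\lambda(z-S)}\,\mathbb Ee^{\lambda E_b}\ge e^{-R/10}.
$$
Hence $\Pi(z)\ge e^{-R/10}/n$.

*Case $V<R/5$.* Put $d_j=\min(\theta_j,1-\theta_j)\le2v_j$. Rounding every $\xi_j$ to a fixed nearest integer has probability $\prod(1-d_j)\ge e^{-R}$. It gives a total $z_0$ with $|z_0-S|\le2R/5$, so $|z-z_0|\le R/2$.

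The support test shows that $z$ is attainable. We can therefore reach it by reversing $|z-z_0|$ of these roundings. Each reversal multiplies the probability by at least a nonzero $d_j$, which is at least $2^{-w}/H\ge2^{-w}/n$. The resulting path has $|E_j|\le2R/5+R/2<R$. Thus $\Pi(z)\ge e^{-R}(2^{-w}/n)^{R/2}$.

In both cases $\Pi(z)\ge e^{-w\ell R}\ge e^{-w\ell^2\sqrt b}$. ∎

## References

K. Bringmann and T. Friedrich. Exact and efficient generation of geometric random variates and random graphs. In *ICALP*, 2013.

Y. Chatelain and P. de Oliveira Castro. Stochastic rounding in low-precision transformer inference: A variable-precision emulation study of a small GPT-2. arXiv:2610.01889, 2026.

M. P. Connolly, N. J. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.*, 43(1):A566–A585, 2021.

D. Coppersmith. Rectangular matrix multiplication revisited. *J. Complexity*, 13(1):42–49, 1997.

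C. Denis, P. de Oliveira Castro, and E. Petit. Verificarlo: Checking floating point accuracy through Monte Carlo arithmetic. In *ARITH*, 2016.

L. Devroye. Generating sums in constant average time. In *Winter Simulation Conference*, 1988.

E.-M. El Arar, D. Sohier, P. de Oliveira Castro, and E. Petit. Stochastic rounding variance and probabilistic bounds: A new approach. *SIAM J. Sci. Comput.*, 45(5):C255–C275, 2023.

E.-M. El Arar, M. Fasi, S.-I. Filip, and M. Mikaitis. What is new in stochastic rounding: A survey on theory, hardware, and applications. arXiv:2603.06060, 2026.

M. Fasi and M. Mikaitis. Algorithms for stochastically rounded elementary arithmetic operations in IEEE 754 floating-point arithmetic. *IEEE Trans. Emerg. Top. Comput.*, 9(3):1451–1466, 2021.

D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3(1):100–118, 1975.

A. Göbel, J. Liu, P. Manurangsi, and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.

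W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43:169–188, 1986.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4(2):213–219, 1994.

P. A. W. Lewis and G. S. Shedler. Simulation of nonhomogeneous Poisson processes by thinning. *Naval Res. Logist. Quart.*, 26(3):403–413, 1979.

M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Ann. Math. Statist.*, 27(3):569–589, 1956.

V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

P. Sao, N. Miniskar, P. Valero-Lara, K. Teranishi, and S. Seal. A second-moment theory for floating-point reduction trees. arXiv:2607.18758, 2026.

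T. Zhang, Z. Lin, G. Yang, and C. De Sa. QPyTorch: A low-precision arithmetic simulation framework. In *EMC2-NIPS*, 2019.
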